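# Template Attacks Are Nearly Optimal on Every Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit players whose feedback is altered by an attacker with a limited budget. Optimal defenses are known for a few problems, each through an argument of its own. We give one defense for every finite problem, whatever its loss structure, feedback and attack cost.

The defense takes as a black box any player that has low regret with probability 0.99 when the losses and the attack are fixed in advance. It returns a player that has low regret with probability $1-\delta$ when both are fully adaptive. With $N$ benchmarks, $T$ rounds and attack budget $C$, the regret grows by a factor $O(L)$ and an additive $O(\sqrt{LT}+C)$, where $L=O(\log(NT/\delta))$. To the same accuracy, the minimax regret under attack is the value of a deterministic game, and a single victim-agnostic random template attack inflicts it.

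We evaluate this game for feedback graphs. For long horizons the minimax regret is $\tilde\Theta(\sqrt{\alpha T}+\mu C)$, where $\alpha$ is the independence number and $\mu$ is the size of the largest induced acyclic subgraph.

## 1 Introduction

Bandit algorithms choose advertisements, rank products and set stock levels from feedback that other people supply. Some of those people profit from misleading the algorithm. Jun et al. (2018) and Liu & Shroff (2019) showed that small changes to the rewards suffice to take control of standard stochastic bandit algorithms. Ma & Zhou (2023) extended this to every no-regret algorithm for adversarial bandits. Their attacks use *templates*: the rule for rewriting the feedback is fixed before play begins and never reacts to the victim's past behavior. They found such attacks to be cost-optimal in their easy scenario, and they asked how a player can be defended.

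The best possible defense is known in a few cases. With attack budget $C$, regret $\tilde O(\sqrt{KT}+KC)$ is attainable for $K$ unrelated arms (Yang et al., 2020). Regret $\tilde O(d\sqrt T+dC)$ was recently obtained for $d$-dimensional linear bandits (Di & Gu, 2026). These results rest on loss estimators built for the problem at hand. They do not say what determines the cost of an attack in general, or whether an adaptive attacker can be much stronger than a template.

In this paper we answer both questions for all finite bandit problems. Our contributions are as follows. (1) We give a black-box reduction that turns any defense against template attacks into a defense against all adaptive attacks, at a logarithmic price. (2) We characterize the minimax regret under attack by a deterministic game, with no regularity assumption on the problem. The lower bound is attained by a victim-agnostic template attack. (3) We show how to combine arbitrary defenses, and we determine the minimax regret under attack for feedback graphs. The latter result shows that changing losses and corrupted feedback together can be polynomially more harmful than either alone.

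## 2 Preliminaries

A problem has a set $\mathcal A$ of $K$ arms, a finite set $\mathcal Z$ of feedback signals, and a known loss $\ell(a,z)\in[0,1]$. None of our regret bounds depends on $|\mathcal Z|$. A *model* $M$ assigns a distribution $M(a)$ on $\mathcal Z$ to each arm. Its mean loss is $f_M(a)=\mathbf E_{z\sim M(a)}\ell(a,z)$. In round $t\le T$ the environment picks a model $M_t$, the player picks an arm $a_t$, and a clean signal $z_t\sim M_t(a_t)$ is drawn.

There is a known set $\mathcal U$ of $N$ *benchmarks*. A benchmark $u$ consists of an arm $a_u$ and a nonempty compact set $\mathcal M_u$ of models.

**Definition 2.1** (Regret). Benchmark $u$ is *valid* at time $t$ if $M_1,\dots,M_t\in\mathcal M_u$. The regret against it is
$$\mathrm{Reg}_t(u)=\sum_{s\le t}\big(f_{M_s}(a_s)-f_{M_s}(a_u)\big).$$

An adversarial bandit with any structure has one benchmark per arm, all with the same set of models. In a stochastic bandit each $\mathcal M_u$ is a singleton. In a contextual bandit the arms are maps from contexts to actions and the benchmarks are the policies. For an episodic Markov decision process with adversarial losses and finitely many candidate dynamics, a benchmark pairs a policy with a candidate.

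### 2.1 Motivation of a General Theory of Attacks

For unrelated arms and for linear bandits, the hardest environments under attack are stationary, up to logarithmic factors. One might hope to study every problem through its stationary environments. This fails on a simple problem.

**Example 1.** Suppose that playing arm $a\in\{1,\dots,K\}$ reveals the losses of arms $1,\dots,a$, as when a large stock reveals what smaller stocks would have sold. In each round the attacker pays the largest change it makes to any reported loss. Let $K=C=\sqrt T$.

If the losses are i.i.d., the player can always play the largest surviving arm. With high probability, each survivor's reported total is then within $w=\tilde O(\sqrt T)+C$ of its clean mean. Discarding arms that trail by more than $2w$ keeps the best arm and leaves only gaps of at most $4w/t$ after $t$ rounds. So the regret is $\tilde O(\sqrt T)$.

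With adversarial losses and no attacker, the regret is again $\tilde O(\sqrt T)$. With adversarial losses and the attacker, it is $\Omega(T^{3/4})$. Both claims follow from Theorem 6.2.

## 3 The Attack Problem Formulation

(Attacker Ability). The attacker sees $a_t$ and $z_t$ and shows the player a signal $y_t$ in place of $z_t$. It pays $c(z_t,y_t)\in[0,\infty]$. We assume only that $c(z,z)=0$ and that $c(z,y)\ge|\ell(a,z)-\ell(a,y)|$ for every arm $a$. An infinite cost marks a forbidden change. The cumulative attack cost is $C_t=\sum_{s\le t}c(z_s,y_s)$.

(Attacker Knowledge). We treat the environment and the attacker as one adversary, and compare two extremes.

- A *template adversary* fixes the models $M_t$ and maps $\tau_t:\mathcal A\times\mathcal Z\to\mathcal Z$ before play, and shows $y_t=\tau_t(a_t,z_t)$. For deterministic losses these are the template attacks of Ma & Zhou (2023).
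- An *adaptive adversary* knows the player's algorithm. It chooses $M_t$ and $y_t$ using everything that happened in earlier rounds, including the random bits the player has already drawn in those rounds.

(Attacker Goal). The player is *$(C,R)$-defeated on $u$* if, at some time $t$, benchmark $u$ is valid, $C_t\le C$, and $\mathrm{Reg}_t(u)>R$. Regret is measured on the clean losses. For instance, suppose $a_u$ is always a best arm and a target arm is always worse by at least $\varepsilon$. An undefeated player pulls the target at most $R/\varepsilon$ times while the budget lasts.

**Definition 3.1** (Minimax Regret Under Attack). A $T$-round player is *$(T,C,R)$-resistant* if, for each template adversary and each single benchmark $u$, it is $(C,R)$-defeated on $u$ with probability at most $0.01$. Let $R^{\rm tem}(T,C)$ be the infimum of the $R\ge0$ for which such a player exists.

Let $R^{\rm ada}_\delta(T,C)$ be the infimum of the $R\ge0$ for which some player has the following property. Against every adaptive adversary, with probability at least $1-\delta$, it is not $(C,R)$-defeated on any benchmark.

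Both quantities are nondecreasing in $T$ and $C$. They bound the regret at all times, which is a mild requirement. Suppose each $\mathcal M_u$ contains a model in which all arms have equal loss. An adversary can then freeze the regret at any chosen round, so an end-of-game guarantee with failure probability $\delta/T$ implies ours with failure probability $\delta$.

> Our aim is to determine $R^{\rm ada}_\delta(T,C)$ for every problem, and to construct a defense and an attack that attain it.

## 4 Defense With Forecast Templates

Throughout, $0<\delta\le0.01$ and
$$L=\log(20NT/\delta),\qquad B=C/L,\qquad \kappa=40L.$$
We assume $L\le T$, since otherwise our regret bounds are trivial. The constants in $O(\cdot)$ are absolute.

**Theorem 4.1.** *Let $n=\lceil T/L\rceil$. For every problem and every $C\ge0$,*
$$R^{\rm tem}(T,C)\ \le\ R^{\rm ada}_\delta(T,C)\ \le\ O\Big(L\,R^{\rm tem}(n,C/L)+\sqrt{LT}+C\Big).$$
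*The upper bound is constructive. Any $(n,B,R)$-resistant player yields a player with regret $O(LR+\sqrt{LT}+C)$, with probability $1-\delta$, against adaptive adversaries of budget $C$. The new player uses $\mathrm{poly}(T,K,|\mathcal Z|,N)$ arithmetic operations, calls to the given player, and linear optimizations over the sets $\mathcal M_u$.*

**Remark 4.2.** A template guarantee $A_1\sqrt n+A_2B$ with $A_1,A_2\ge1$ becomes $O(A_1\sqrt{LT}+A_2C)$. The coefficient of the attack budget therefore loses only a constant factor. Regret of order $\sqrt T+\min\{C,T\}$ is already unavoidable with two fully observed arms. The dependence on $N$ cannot be dropped: Appendix A.2 gives a problem with $R^{\rm tem}(T,0)\le2$, $R^{\rm ada}_\delta(T,0)=T$ and $\log N=O(T\log T)$.

### 4.1 The Template Game

Our player never estimates the clean losses. It forecasts the signals that it will be shown, and then guards against every way in which a cheap attack could have produced those forecasts.

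Let $\bar c=\min\{1,c/B\}$, read as $\mathbf 1[c>0]$ when $B=0$. For distributions $P,Q$ on $\mathcal Z$, define
$$\mathrm{tri}(P,Q)=\frac14\sum_y\frac{(P(y)-Q(y))^2}{P(y)+Q(y)},\qquad D(P,Q)=\min_J\Big\{\mathrm{tri}(J_2,Q)+\mathbf E_{(z,y)\sim J}\,\bar c(z,y)\Big\}.$$
Here $0/0=0$, the minimum is over laws $J$ on $\mathcal Z^2$ with first marginal $P$, and $J_2$ is the second marginal. Thus $D(P,Q)$ is small when a cheap attack makes $P$ statistically close to $Q$.

**Definition 4.3** (Template Game). In each round $t\le T$, an opponent announces an arbitrary model $Q_t$, called the *forecast*. The defender answers with a distribution $p_t$ on arms.

An *explanation* of length $t\le T$ is a benchmark $u$ together with models $M_1,\dots,M_t$ in the convex hull $\mathrm{co}\,\mathcal M_u$. Write $D_s(a)=D(M_s(a),Q_s(a))$. The *divergence* and the *regret* of the explanation are, respectively,
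$$\sum_{s\le t}\langle p_s,D_s\rangle\qquad\text{and}\qquad\sum_{s\le t}\big(\langle p_s,f_{M_s}\rangle-f_{M_s}(a_u)\big).$$
An explanation is *plausible* if its divergence is at most $\kappa$. The defender pays the largest regret of any plausible explanation, including the empty one. The value $W$ is the infimum, over defender strategies, of the worst-case payment.

The game involves no sampling and no hidden information.

### 4.2 From the Game to a Player

**Theorem 4.4.** *Suppose a defender strategy always pays at most $W'$. Against any adaptive adversary, with probability at least $1-\delta/2$, Algorithm 1 in the appendix is not $(C,\,W'+20\sqrt{LT})$-defeated on any benchmark. In particular, $R^{\rm ada}_\delta(T,C)\le W+20\sqrt{LT}$.*

**Remark 4.5.** The forecasts need not be accurate in any round. They only have to pass $O(N\log T)$ statistical tests. Passing these tests forces the true regret to be matched, up to $20\sqrt{LT}$, by that of some plausible explanation.

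## 5 Minimax Regret Lower Bound

We now show that no player can do much better than $W$, even against templates. To do so, we turn an arbitrary resistant player into a defender strategy. Define
$$\Delta_t(a)=f_{Q_t}(a)-\min_b f_{Q_t}(b),\qquad h_t=\min_bf_{Q_t}(b)-f_{M_t}(a_u),\qquad H(s,t)=\sum_{r=s+1}^th_r .$$
An arm with $\Delta_t(a)=0$ is *greedy*. The quantity $H$ depends on an explanation. It measures the hidden advantage of the benchmark over greedy play.

Fix an $(n,B,R)$-resistant player with $n\le T$. Put $R'=R+B+2\sqrt n$ and fix a rate $0<\rho\le n/(1000T)$.

(Runs). A *run born at time $\sigma$* is a fresh simulated copy of the player. In each round $t>\sigma$ that it enters alive, it proposes an arm $a_t$, and an independent coin $b_t\sim\mathrm{Bernoulli}(\rho)$ is tossed.

- If $b_t=1$, the copy receives a signal $y_t\sim Q_t(a_t)$ and *spends* $\Delta_t(a_t)$.
- If $b_t=0$, the copy keeps its proposal for the next round.

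After $n$ signals it proposes a fixed arm. The run *dies* at the end of the first round in which its total spending reaches $5R'$. Let $q_{\sigma,t}(a)$ be the probability that it enters round $t$ alive and proposes $a$. Let $d_{\sigma,t}$ be the probability that it dies in round $t$.

(Epochs). An *epoch* starting after round $s$ gives weight $\lambda_s=1$ to the run born at $s$. In each round $t>s$, put
$$q_t=\sum_{s\le\sigma<t}\lambda_\sigma q_{\sigma,t},\qquad d_t=\sum_{s\le\sigma<t}\lambda_\sigma d_{\sigma,t}.$$
If $d_{s+1}+\dots+d_t\ge1/4$, the epoch ends with round $t$. Otherwise the run born at $t$ receives weight $\lambda_t=4d_t$. The weights sum to at most 2, so $q_t$ has mass at most 2. Note that $q_t$ is determined by the forecasts before round $t$.

The key lemma says that exploration within an epoch is cheap, and that a completed epoch proves the benchmark has fallen behind.

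**Lemma 5.1.** *Let $t$ be a round of an epoch that starts after round $s$.*

1. $\rho\sum_{r=s+1}^t\langle q_r,\Delta_r\rangle\le12R'$.
2. *Suppose an explanation of length at least $t$ satisfies $\rho\sum_{r=s+1}^t\langle q_r,D_r\rangle\le10^{-5}$. Then $\rho H(s,t)\le R'$. If the epoch ends with round $t$, then $\rho H(s,t)\le-2R'$.*

**Theorem 5.2.** *With $n=\lceil T/L\rceil$, there is an absolute constant $c_1$ such that*
$$W\le c_1\big(L\,R^{\rm tem}(n,B)+\sqrt{LT}+C\big).$$

**Corollary 5.3.** *Let $R_*=(W/c_1-\sqrt{LT}-C)/L$. Then*
$$R_*\ \le\ R^{\rm tem}(T,C)\ \le\ R^{\rm ada}_\delta(T,C)\ \le\ W+20\sqrt{LT}.$$
*For each $0\le R<R_*$, there is one distribution over template adversaries and benchmarks that $(C/L,R)$-defeats every player within $\lceil T/L\rceil$ rounds, with probability greater than $0.01$.*

**Remark 5.4.** This attack knows nothing about its victim. A particular badly designed player may still be far more vulnerable to adaptive attacks than to templates. The corollary says that this cannot happen to the best player.

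## 6 Applications

### 6.1 Combining Defenses

A designer may have several defenses, each suited to different benchmarks or structural assumptions. They can be merged without any knowledge of how they work.

**Theorem 6.1.** *Let $\mathcal U=\mathcal U_1\cup\dots\cup\mathcal U_m$ and $n=\lceil T/(mL)\rceil$. Suppose that for each $i$ some player is $(n,B,R)$-resistant for the benchmarks in $\mathcal U_i$. Then*
$$R^{\rm ada}_\delta(T,C)=O\big((mLR+\sqrt{mLT}+mC)\log T\big).$$

The player that always pulls one arm is resistant for that arm with $R=0$. Merging $K$ such players recovers the rate $\tilde O(\sqrt{KT}+KC)$ for unrelated arms.

### 6.2 Feedback Graphs

Here the environment picks a loss vector with entries in a finite subset of $[0,1]$ that contains $0$, $\frac12$ and $1$. Arm $a$ *observes* a known set $\mathcal O(a)\ni a$ of arms. Its signal is the loss vector with all other coordinates set to zero. We take $\ell(a,z)=z(a)$ and $c(z,y)=\|z-y\|_\infty$, and every arm is a benchmark.

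Let $\alpha$ be the size of the largest set of arms in which none observes another. Let $\mu$ be the length of the longest sequence of distinct arms in which none observes an earlier one. This is the size of the largest induced acyclic subgraph, ignoring self-loops.

**Theorem 6.2.** *For every such graph,*
$$R^{\rm ada}_\delta(T,C)=O\big((\sqrt{\alpha LT}+\mu(C+L))\log T\big).$$
*If $\mu\ge2$ and $1\le C\le T/4$, then $R^{\rm tem}(T,C)\ge\frac1{16}\min\{\mu C,\sqrt{CT}\}$.*

**Remark 6.3.** Without an attacker, every player has expected regret $\Omega(\sqrt{\alpha T})$ on some binary loss sequence when $T\ge\alpha^3$ (Alon et al., 2017). Hence, for $\mu\ge2$, $C\ge1$ and $T\ge\max\{100,\alpha^3,\mu^2C\}$,
$$R^{\rm ada}_{1/T}(T,C)=\tilde\Theta\big(\sqrt{\alpha T}+\mu C\big).$$
Noise and attack are thus governed by different graph parameters. In Example 1 we have $\alpha=1$ and $\mu=K$.

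## 7 Related Works

Lykouris et al. (2018) introduced stochastic bandits with corruptions chosen before the arm is drawn, and used subsampling as a defense. Attackers who first see the arm were studied by Yang et al. (2020) for unrelated arms. For linear bandits they were studied by Bogunovic et al. (2021), Liu et al. (2024) and Di & Gu (2026). Our graph lower bound uses the familiar device from this literature of hiding one good arm, repeated along an acyclic sequence. The parameter $\mu$ appears in Alon et al. (2017) in an upper bound without attacks.

The closest analogue of Theorem 4.1 is due to Blanc & Valiant (2024). They prove that adaptive and oblivious corruptions of an i.i.d. sample are equivalent up to a polynomial increase in sample size. We share their use of general cost functions and of subsampling, but their setting has no actions or exploration. Under full information, the passage from oblivious to adaptive environments is classical (Hutter & Poland, 2005). For noisy bandits without an attacker, Hanneke & Wang (2026) show that sublinear regret is possible against oblivious environments exactly when it is possible against adaptive ones.

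The template game is a sequential, attack-aware form of the constrained decision-estimation coefficient (Foster et al., 2021; 2023). Foster et al. (2022), building on Lattimore & György (2021), bound adversarial regret through a one-round coefficient of the convex hull. Chen & Rakhlin (2025) extend this to constrained adversaries, including Huber contamination, and our benchmarks resemble their constraint classes. These works give nearly matching bounds under growth conditions, and their lower bounds use stationary environments. Example 1 shows that stationary environments do not suffice under a budgeted attack. From this literature we also take the idea of reading an exploration distribution off a player that is run on a reference model.

Algorithm 1 uses defensive forecasting (Vovk et al., 2005). Its inner loop solves an expected variational inequality, as in Farina & Perdomo (2026). Paying for exploration with negative regret is an idea of Agarwal et al. (2017) and Lee et al. (2020). Theorem 6.1 is a counterpart, under attack and with high probability, of the corralling results of Agarwal et al. (2017) and Jin et al. (2023).

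## 8 Conclusion

On every finite bandit problem, a defense against template attacks gives a defense against all attacks. The minimax regret under attack is the value of the template game, up to a logarithmic factor and an additive $O(\sqrt{LT}+C)$.

Several limits remain. The player needs an upper bound on $C$. The given player must have a guarantee in probability, and we make no claim from expected regret alone. The constants are large, and the running time is polynomial in $K$, $N$ and $|\mathcal Z|$, which can be exponential in the natural size of a problem. Finally, as Ma & Zhou (2023) observe, a regret guarantee does not prevent the promotion of an arm that is almost optimal.

## A Appendix

### A.1 Detailed Proofs

#### Properties of the divergence

Maximizing one coordinate at a time gives
$$\mathrm{tri}(P,Q)=\max_{g:\mathcal Z\to[-1/2,1/2]}\ \mathbf E_P[g-g^2]-\mathbf E_Q[g+g^2].\tag{1}$$
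Hence $\mathrm{tri}$ is convex in $P$. By mixing the laws $J$, so is $D$. The choice $y=z$ shows that $D\le1/2$.

Let $\phi:\mathcal Z\to[0,1]$ satisfy $|\phi(z)-\phi(y)|\le c(z,y)$. Then
$$|\mathbf E_P\phi-\mathbf E_Q\phi|\le\omega(D(P,Q)),\qquad \omega(x):=\sqrt{2x}+(1+B)x.\tag{2}$$
To see this, take the optimal $J$. Since $\min\{1,c\}\le(1+B)\bar c$, we have $|\mathbf E_P\phi-\mathbf E_{J_2}\phi|\le(1+B)\mathbf E_J\bar c$. By Cauchy–Schwarz, $|\mathbf E_{J_2}\phi-\mathbf E_Q\phi|\le\frac12\|J_2-Q\|_1\le\sqrt{2\,\mathrm{tri}(J_2,Q)}$.

For a plausible explanation of length $t$, Cauchy–Schwarz gives
$$\sum_{s\le t}\langle p_s,\omega(D_s)\rangle\le\Gamma:=\sqrt{2\kappa T}+(1+B)\kappa=O(\sqrt{LT}+C).\tag{3}$$
Applying (2) with $\phi=\ell(a,\cdot)$, its regret is at most
$$\sum_{s\le t}\langle p_s,\Delta_s\rangle+H(0,t)+\Gamma.\tag{4}$$

#### Proof of Theorem 4.4

We first construct the tests. Fix a forecast $Q$, an arm distribution $p$, a benchmark $u$ and a scale $\gamma\ge1$. Put
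$$r(M)=\langle p,f_M\rangle-f_M(a_u),\qquad \psi=\max_{M\in\mathrm{co}\,\mathcal M_u}\Big\{\frac{r(M)}\gamma-\sum_ap(a)D(M(a),Q(a))\Big\}.$$
For a *test* $g:\mathcal A\times\mathcal Z\to[-\frac12,\frac12]$, put
$$X(a,y)=g(a,y)-\mathbf E_{y'\sim Q(a)}g(a,y'),\qquad V(a,y)=g(a,y)^2+\mathbf E_{y'\sim Q(a)}g(a,y')^2 .$$
Then $|X|\le1$, $V\le\frac12$ and $X^2\le2V$.

**Lemma A.1.** *There is a test $g$ with the following property. For every $M\in\mathrm{co}\,\mathcal M_u$ and all laws $J(a)$ with first marginals $M(a)$,*
$$\Phi(g,J):=\frac{r(M)}\gamma-\mathbf E_{a\sim p,\ (z,y)\sim J(a)}\big[X(a,y)-V(a,y)+\bar c(z,y)\big]\le\psi+\frac1T .$$

*Proof.* The function $\Phi$ is continuous, convex in $g$ and affine in $J$, and both variables range over compact convex sets. By (1), $\max_J\min_g\Phi=\psi$. The minimax theorem gives $\min_g\max_J\Phi=\psi$. The slack $1/T$ lets us use an approximate minimizer. ∎

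Index the tests by $i=(u,\gamma)$, with $\gamma\in\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$. There are at most $NT$ indices.

**Algorithm 1** (Forecast and Defend). Start with $w_i=1$ for all $i$. In round $t$:

1. For a candidate forecast $Q$, let $p^Q$ be the defender's answer to $Q_1,\dots,Q_{t-1},Q$. Let $g_i^Q$ be the test of Lemma A.1 for $(Q,p^Q,u,\gamma)$. Define
$$G(Q)(a,y)=p^Q(a)\,\frac{\sum_iw_i\,g_i^Q(a,y)}{\sum_iw_i}.$$
2. Let $k=K|\mathcal Z|T^2$ and $\eta=4/(|\mathcal Z|T)$. Start from any model $Q^1$. For $j<k$, let $Q^{j+1}$ be the Euclidean projection of $Q^j+\eta G(Q^j)$ onto the set of all models.
3. Draw $Q_t$ uniformly from $Q^1,\dots,Q^k$. Play $a_t\sim p_t:=p^{Q_t}$ and observe $y_t$.
4. Multiply each $w_i$ by $1+X_{t,i}/4$, where $X_{t,i}$ is the value $X(a_t,y_t)$ for the test $g_i^{Q_t}$.

*Step 1: the forecasts pass the tests.* The set of all models has squared diameter at most $2K$, and $\|G(Q)\|_2^2\le|\mathcal Z|/4$. The projected gradient inequality (Zinkevich, 2003) holds for arbitrary vectors $G(Q^j)$. For every model $P$ it gives
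$$\frac1k\sum_{j\le k}\langle G(Q^j),P-Q^j\rangle\le\frac K{\eta k}+\frac{\eta|\mathcal Z|}8\le\frac1T.\tag{5}$$

Condition on the past and on the adversary's model and response rule for round $t$. These determine the law $P(a)$ of the shown signal for each arm, and they do not depend on the draw of $Q_t$. For this $P$, the left side of (5) is the conditional mean of $\sum_iw_iX_{t,i}/\sum_iw_i$.

So $(1+\frac1{4T})^{-t}\sum_iw_i$ is a nonnegative supermartingale. By Ville's inequality, all $w_i$ stay below $e^L$ except with probability $2NTe^{-L}$. We also have
$$\log(1+X/4)\ge X/4-X^2/16\ge(X-V/2)/4.$$
Therefore, for every index, which we now suppress, and every $t$,
$$\sum_{s\le t}Y_s\le4L,\qquad Y_s:=X_s-V_s/2.\tag{6}$$

*Step 2: concentration.* Let $\mathbf E_s$ denote expectation under the conditioning above together with $Q_s$. Since $Y_s^2\le5V_s$,
$$\mathbf E_se^{-Y_s/10}\le1-\tfrac1{10}\mathbf E_sY_s+\tfrac1{100}\mathbf E_sY_s^2\le\exp\big(-\tfrac1{10}\mathbf E_s[X_s-V_s]\big).$$
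Apply Ville's inequality and (6). Outside a further event of probability $NTe^{-L}$, for all indices and all $t$,
$$\sum_{s\le t}\mathbf E_s[X_s-V_s]\le14L .$$

Next let $\bar c_s=\bar c(z_s,y_s)$. We have $\mathbf E_se^{-\bar c_s}\le\exp(-\mathbf E_s\bar c_s/2)$. So, except with probability $e^{-L}$, for all $t$,
$$\sum_{s\le t}\mathbf E_s\bar c_s\le2\sum_{s\le t}\bar c_s+2L.$$
The right side is at most $4L$ whenever $C_t\le C$.

Finally, the maximal Azuma–Hoeffding inequality gives, except with probability $e^{-2L}$, for all $t$,
$$\sum_{s\le t}\big(f_{M_s}(a_s)-\langle p_s,f_{M_s}\rangle\big)\le\sqrt{LT}.\tag{7}$$
The failure probabilities total at most $5NTe^{-L}\le\delta/2$.

*Step 3: a plausible explanation matches the true regret.* Suppose none of these failures occurs. Fix $t$ with $C_t\le C$ and a benchmark $u$ that is valid at $t$. Let
$$x^*=\sum_{s\le t}\big(\langle p_s,f_{M_s}\rangle-f_{M_s}(a_u)\big),$$
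computed with the true models.

For each scale $\gamma$, the maximizers that define $\psi$ in rounds $1,\dots,t$ form an explanation. Call its regret $x_\gamma$ and its divergence $v_\gamma$. Sum Lemma A.1 over these rounds, with the true models and the true attack, and use Step 2. Since $14L+4L+1\le19L$, we get
$$x_\gamma\ge x^*+\gamma(v_\gamma-19L).\tag{8}$$
The largest scale is at least $T$, so it has $v_\gamma\le19L+2\le\kappa$. Let $\gamma$ be the smallest scale with $v_\gamma\le\kappa$. If $\gamma=1$, then (8) gives $x^*\le W'+19L$.

Otherwise $v_{\gamma/2}>\kappa\ge v_\gamma$. By (8), the explanations at scales $\gamma$ and $\gamma/2$ both satisfy $x\ge x^*+\gamma(v/2-19L)$. Mix them, round by round, with the weights that make the average of their divergences equal to $\kappa$. The mixture is plausible because $D$ is convex. Its regret is at least $x^*+\gamma(20L-19L)\ge x^*$. Hence $x^*\le W'$.

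In both cases, (7) gives $\mathrm{Reg}_t(u)\le W'+19L+\sqrt{LT}\le W'+20\sqrt{LT}$. ∎

#### Proof of Lemma 5.1

Fix an explanation and a round $t$ within its length. Follow a run born at $\sigma<t$ through round $t$, and let $S_r$ be its spending through round $r$. Call its outcome *good* if
$$S_r+\rho H(\sigma,r)\le R'\quad\text{for every round } r\le t\text{ that it enters alive}.$$
Otherwise call it *bad*.

**Lemma A.2.** *The outcome is bad with probability at most $0.054+1000\,\rho\sum_{r=\sigma+1}^t\langle q_{\sigma,r},D_r\rangle$.*

*Proof.* All sums below are over rounds that the run enters alive. Let $J_r(a)$ attain $D_r(a)$. Write $D_r(a)=\nu_r(a)+\chi_r(a)$, where $\nu_r$ is the $\mathrm{tri}$ term and $\chi_r$ is the cost term.

Let $\mathbb Q$ be the law of the run's arms, coins and signals. Let $\mathbb P$ be their law when $y_r$ is instead taken from $(z_r,y_r)\sim J_r(a_r)$, with the same rules for spending and dying. Define
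$$U_r=\sum_{j\le r}b_j\big(\ell(a_j,y_j)-f_{M_j}(a_u)\big),$$
$$E=\Big\{\max_rU_r>R+B+\sqrt n\ \text{ and }\ \sum_rb_r\chi_r(a_r)\le0.001\Big\}.$$

*Step 1: $\mathbb P(E)\le0.013$.* We can generate $\mathbb P$ by first drawing the following independently for all rounds:

- the coins $b_r$;
- models $\hat M_r\in\mathcal M_u$ with mean $M_r$;
- maps $\tau_r$ such that $\tau_r(a,z)$ has the conditional law of $y$ given $z$ under $J_r(a)$.

Given these draws, the copy faces a template adversary on the rounds with $b_r=1$. We exclude four events.

- More than $n$ coins equal 1. This has probability at most $\rho T/n\le0.001$.
- The copy is $(B,R)$-defeated on $u$ within its first $n$ steps. This has probability at most $0.01$.
- $\sum b_r\chi_r(a_r)\le0.001$ but $\sum b_r\bar c(z_r,y_r)\ge1$. Stop just before the first sum would exceed $0.001$. The stopped second sum then has mean at most $0.001$, so this event has probability at most $0.001$.
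- The martingale $\sum_{j\le r}b_j\big[\ell(a_j,z_j)-f_{\hat M_j}(a_j)+f_{\hat M_j}(a_u)-f_{M_j}(a_u)\big]$ ever exceeds $\sqrt n$. Here each round's draws are revealed in that round. The variance is at most $\rho T$, so Kolmogorov's inequality bounds the probability by $0.001$.

Suppose none of these occurs and $\sum b_r\chi_r(a_r)\le0.001$. Then $\sum b_r\bar c(z_r,y_r)<1$, so the attack cost is at most $B$. Now $U_r$ is the sum of the copy's regret, the martingale above, and $\sum_{j\le r}b_j(\ell(a_j,y_j)-\ell(a_j,z_j))$. Hence $U_r\le R+\sqrt n+B$ for all $r$, and $E$ fails.

*Step 2: change of measure.* In a round with $b_r=1$, let $\xi_r$ be the square root of the ratio of the probabilities of $y_r$ under $J_r(a_r)$ and under $Q_r(a_r)$. Let $Z$ be the running product of these factors. Under $\mathbb Q$, given the past, $a_r$ and $b_r=1$,
$$\mathbf E\xi_r^2\le1,\qquad 1-\mathbf E\xi_r\le2\nu_r(a_r).$$
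The second bound holds because $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$.

While $|Z-1|<\frac12$, the conditional mean increment of $(Z-1)^2$ is therefore at most $4Z\,b_r\nu_r(a_r)\le6b_r\nu_r(a_r)$. Stopping when $|Z-1|\ge\frac12$ shows that the final value of $Z$ satisfies
$$\mathbb Q(Z<\tfrac12)\le24\,\mathbf E_{\mathbb Q}\sum_rb_r\nu_r(a_r).$$
On the support of $\mathbb Q$, the likelihood ratio of $\mathbb P$ to $\mathbb Q$ is $Z^2$. So $\mathbb Q(E,\,Z\ge\frac12)\le4\,\mathbb P(E)\le0.052$.

*Step 3: conclusion.* By the definitions of $\Delta_j$ and $h_j$,
$$S_r+\rho H(\sigma,r)-U_r=\sum_{j\le r}\Big[b_j\big(f_{Q_j}(a_j)-\ell(a_j,y_j)\big)+(\rho-b_j)h_j\Big].$$
This is a $\mathbb Q$-martingale with variance at most $2\rho T$. It ever exceeds $\sqrt n$ with probability at most $0.002$. If it does not and the outcome is bad, then either $E$ holds or $\sum b_r\chi_r(a_r)>0.001$. By Markov's inequality,
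$$\mathbb Q(\text{bad})\le0.002+0.052+24\,\mathbf E_{\mathbb Q}\sum_r b_r\nu_r(a_r)+1000\,\mathbf E_{\mathbb Q}\sum_r b_r\chi_r(a_r).$$
The lemma follows because $\mathbf E_{\mathbb Q}\sum_r b_rD_r(a_r)=\rho\sum_r\langle q_{\sigma,r},D_r\rangle$. ∎

We now prove Lemma 5.1. Give each outcome of the run born at $\sigma$ a *weight* equal to $\lambda_\sigma$ times its probability. The total weight is at most 2.

For part 1, the left side is the weighted total spending. Each outcome spends at most $5R'+1$, and $R'\ge2$. So the total is at most $11R'$.

For part 2, we use two facts:

- By Lemma A.2, the bad outcomes have weight at most $2(0.054)+0.01<0.12$.
- The outcomes that die before round $t$ have weight less than $0.25$, because the epoch did not end before $t$.

The run born at $s$ has weight 1, so one of its good outcomes enters round $t$ alive. Therefore
$$\rho H(s,r)\le R'\qquad\text{for all }s\le r\le t.\tag{9}$$
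This proves the first claim.

Now suppose the epoch ends with round $t$. Call a round $r$ *low* if $\rho H(s,r)\le-3R'$. If a good outcome born at $\sigma$ dies in round $r$, then $\rho H(\sigma,r)\le R'-5R'$. By (9) applied at $\sigma$, round $r$ is low. Thus outcomes of weight at least $0.25-0.12=0.13$ die in low rounds.

If $t$ is low, we are done. Otherwise all these deaths occur before $t$, so the runs born at low rounds have weight at least $4(0.13)=0.52$. Since $0.52>0.25+0.12$, some good outcome born at a low round $r$ enters round $t$ alive. Then
$$\rho H(s,t)=\rho H(s,r)+\rho H(r,t)\le-3R'+R'=-2R'.\qquad∎$$

#### Proof of Theorem 5.2

Take an $(n,B,R)$-resistant player. Let $\theta=1/6$ and $\rho=10^{-5}\theta/\kappa$, so that $\rho\le n/(1000T)$. Run epochs one after another. In round $t$, answer with $\theta q_t$ and put the remaining mass on a greedy arm.

Since $p_t\ge\theta q_t$, every plausible explanation meets the hypothesis of Lemma 5.1(2) in every epoch. Split the first two terms of (4) by epoch. A completed epoch contributes at most $(12\theta-2)R'/\rho=0$. A final incomplete epoch contributes at most $(12\theta+1)R'/\rho=3R'/\rho$.

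Since $n\le2T/L$, the payment is at most
$$3R'/\rho+\Gamma=O(LR+\sqrt{LT}+C).\qquad∎$$

#### Proof of Theorem 4.1

The first inequality holds because template adversaries are adaptive adversaries and $\delta\le0.01$. The second follows from Theorems 4.4 and 5.2. It remains to implement the tests and the defender.

*The tests.* The function $g\mapsto\max_J\Phi(g,J)$ is convex and $O(1)$-Lipschitz in the supremum norm. For a fixed $g$, the maximizing attack sends each pair $(a,z)$ to a minimizer of $g(a,y)-g(a,y)^2+\bar c(z,y)$. What remains is linear in $M$. So a value and a subgradient cost one linear optimization over $\mathcal M_u$. The subgradient method reaches accuracy $1/T$ in polynomially many steps.

*The defender.* Each $q_{\sigma,t}(a)$ and $d_{\sigma,t}$ is the probability of an event in a simulation of the given player. Once the relevant forecasts are known, replace these probabilities by frequencies from fresh simulations. In particular, $q_t$ is estimated before the search for $Q_t$ begins. By Hoeffding's inequality and $\log(1/\delta)\le T$, polynomially many simulations make all errors at most $10^{-4}/(KT)$, with probability at least $1-\delta/2$.

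On that event, within any epoch, the estimates of $d_t$ and of $q_t$ each have total absolute error at most $2\cdot10^{-4}$. The weights $\lambda_\sigma$ still sum to at most 2. The proof of Lemma 5.1 absorbs these errors:

- The bound $11R'$ stays below $12R'$.
- The bad weight stays below $0.12$, because $\rho\le10^{-3}$.
- The numbers $0.25$, $0.13$ and $0.52$ move by less than $0.001$, so the strict inequalities between them survive.

So the payment bound of Theorem 5.2 holds for the realized forecasts. This is all that the proof of Theorem 4.4 uses. ∎

#### Proof of Corollary 5.3

The inequalities follow from Theorems 4.4 and 5.2 and monotonicity. If $0\le R<R_*$, then no player is $(n,B,R)$-resistant.

Consider the zero-sum game in which one side picks a template adversary and a benchmark, the other picks an $n$-round player, and the payoff is the probability of defeat. Players are mixtures of finitely many deterministic players. So an optimal player exists, and the value exceeds $0.01$. The minimax theorem supplies the required distribution. ∎

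#### Proof of Theorem 6.1

We may assume $mL\le T$, since regret is at most $T$. Run a separate sequence of epochs for each of the $m$ players, all on the same forecasts. In its epoch number $k=0,1,\dots$, a player uses
$$\theta_k=\frac{2^{-k}}{2m},\qquad\rho_k=\frac{10^{-5}\theta_k}\kappa\le\frac n{1000T}.$$
The defender answers with the sum of the $m$ current measures $\theta_kq_t$, which has mass at most 1. It puts the rest on a greedy arm.

By Lemma 5.1(1), each epoch adds at most $12\theta_kR'/\rho_k=O(LR')$ to $\sum_s\langle p_s,\Delta_s\rangle$. An epoch can end only if its weighted spending reaches $5R'/4\ge2$, and this spending is at most $2\rho_kT$. So a completed epoch has $\rho_kT\ge1$, and each player has $O(\log T)$ epochs.

Take a plausible explanation with $u\in\mathcal U_i$, and apply Lemma 5.1(2) to player $i$. During its epoch 0 we have $H(0,t)\le R'/\rho_0=O(mLR')$. During its epoch $k\ge1$, all earlier epochs have contributed negative amounts, so
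$$H(0,t)\le-2R'/\rho_{k-1}+R'/\rho_k=0.$$
By (4), $W=O(mLR'\log T)+\Gamma$. Since $mLR'=O(mLR+mC+\sqrt{mLT})$, Theorem 4.4 finishes the proof. ∎

#### Proof of Theorem 6.2

*Upper bound.* We construct a defender strategy. Put
$$\zeta=\sqrt{\kappa/(\alpha T)},\qquad \epsilon=16\alpha\zeta,\qquad \beta=6(1+B)\kappa,\qquad r_0=8\mu\beta,\qquad A_t(v)=r_0+\sum_{s\le t}\Delta_s(v).$$
For a measure $x_t$ on arms, let $o_t(v)$ be the mass it gives to the arms that observe $v$. Steps 1 and 2 build $x_t$ as a sum of two measures, each of mass at most $1/4$, such that
$$o_t(v)\ge\max\Big\{\frac\zeta{\Delta_t(v)+\epsilon},\ \frac\beta{A_t(v)}\Big\},\qquad\sum_t\langle x_t,\Delta_t\rangle=O\big((\sqrt{\alpha\kappa T}+\mu\beta)\log T\big).\tag{10}$$

*Step 1: exploration against noise.* We use the Motzkin–Straus theorem (1965). In a graph with independence number at most $\alpha$, two independent draws from any distribution are equal or adjacent with probability at least $1/\alpha$.

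So, for any distribution on a set $S$ of arms, the first draw observes the second with probability at least $1/(2\alpha)$. By the minimax theorem, $S$ carries a measure of mass $2\alpha$ that gives mass at least 1 to the observers of each $v\in S$.

For each $j\ge0$, take this measure for the set $\{v:2^j\epsilon\le\Delta_t(v)+\epsilon<2^{j+1}\epsilon\}$ and multiply it by $\zeta/(2^j\epsilon)$. The total mass is at most $4\alpha\zeta/\epsilon=1/4$, and the first lower bound in (10) holds. There are $O(\log T)$ nonempty levels, and each adds at most $4\alpha\zeta$ to $\langle x_t,\Delta_t\rangle$.

*Step 2: exploration against the attacker.* For each $j\ge0$ with $2^jr_0\le r_0+T$, let $S_{t,j}=\{v:A_t(v)<2^{j+1}r_0\}$. Among the sets of at most $\mu$ arms that together observe $S_{t,j}$, choose one with the least total $\Delta_t$. Put mass $\beta/(2^jr_0)$ on each of its arms. The total mass is at most $2\mu\beta/r_0=1/4$, and the second lower bound in (10) holds.

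To see that such sets exist and are cheap, fix $j$. The sets $S_{t,j}$ shrink with $t$, so in hindsight they are all prefixes of one ordering of the arms. Scan this ordering, and keep each arm that no previously kept arm observes. The kept set $I$ is acyclic, so $|I|\le\mu$. Moreover, $I\cap S_{t,j}$ observes all of $S_{t,j}$.

Each arm accumulates a total gap below $2^{j+1}r_0$ while it belongs to $S_{t,j}$. In every round our choice is no more expensive than $I\cap S_{t,j}$. So level $j$ costs at most $2\mu\beta$ over the whole game. This proves (10).

*Step 3: inconsistent forecasts.* Different arms may report different losses for the same arm, so the defender cross-checks them. Drop the index $t$, and define
$$F(a,v)=\mathbf E_{y\sim Q(a)}y(v),\qquad e(a)=\max_{v\in\mathcal O(a)}\big\{F(v,v)-F(a,v)-\Delta(v)/4\big\}.$$
Let $a'$ be a maximizer if $e(a)>0$, and let $a'=a$ otherwise. For each $a$, the defender puts mass $x(a)$ on $a$ and a further mass $x(a)$ on $a'$. The rest goes to a greedy arm.

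Fix a plausible explanation of length $t$, and identify $u$ with its arm. By (2),
$$|F(a,v)-f_M(v)|\le\omega(D(a))\qquad\text{for }v\in\mathcal O(a).$$
Let $D'(a)=D(a)+D(a')$ and $\bar D=\langle p,D\rangle$, so that $\langle x,D'\rangle\le\bar D$. If $e(a)>0$, then $e(a)+\Delta(a')/4\le2\omega(D'(a))$. So in all cases
$$e(a)\le2\omega(D'(a)),\qquad\Delta(a')\le\Delta(a)+8\omega(D'(a)).$$
The second inequality and the argument for (3) give
$$\sum_{s\le t}\langle p_s,\Delta_s\rangle\le2\sum_{s\le t}\langle x_s,\Delta_s\rangle+8\Gamma.\tag{11}$$
The first inequality gives, for every observer $a$ of $u$,
$$h=-\Delta(u)+F(u,u)-f_M(u)\le-\tfrac34\Delta(u)+3\omega(D'(a)).$$
Some observer has $D'(a)\le\bar D/o(u)$. By (10) and the AM–GM inequality,
$$h_s\le-\frac34\Delta_s(u)+\frac{\Delta_s(u)+\epsilon}4+\frac{18\bar D_s}\zeta+\frac{\bar D_sA_s(u)}{2\kappa}.$$
Sum over $s\le t$, using $\sum_s\bar D_s\le\kappa$ and $A_s\le A_t$. The cumulative gap cancels, leaving
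$$H(0,t)\le\frac{r_0}2+\frac{\epsilon T}4+\frac{18\kappa}\zeta=O\big(\mu(C+L)+\sqrt{\alpha LT}\big).$$
Together with (4), (10), (11) and Theorem 4.4, this proves the upper bound.

*Lower bound.* Let $k=\min\{\mu-1,\lfloor\sqrt{T/(4C)}\rfloor\}\ge1$. Take arms $v_1,\dots,v_{k+1}$, none of which observes an earlier one. Use $k$ phases, each of length $\lfloor T/k\rfloor\ge4kC-1$.

In phase $j$ of the *base environment*, the arms $v_{j+1},\dots,v_{k+1}$ have loss $\frac12$ and all other arms have loss 1. There is no attack. Let $n_j$ count the pulls of loss-1 arms in phase $j$. After phase $k$, the regret against $v_{k+1}$ is $\frac12\sum_jn_j$.

In *alternative $j$*, arm $v_j$ has loss 0 during phase $j$, and the attacker restores the value 1 whenever that loss is observed. This is a template adversary, and the player sees the same signals as in the base environment. Every observer of $v_j$ has base loss 1 in phase $j$, so the attack costs at most $n_j$.

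Arm $v_j$ was a best arm in all earlier phases. So if $n_j\le C$, the regret against $v_j$ at the end of phase $j$ is at least $(4kC-1-C)/2\ge kC$.

Suppose a player is $(T,C,R)$-resistant with $R<kC/4$. Then $\Pr(n_j\le C)\le0.01$ for each $j$. By Markov's inequality, with probability at least $0.98$, at least half of the phases have $n_j>C$. The regret in the base environment then exceeds $kC/4$, which contradicts resistance. Hence
$$R^{\rm tem}(T,C)\ge\frac{kC}4\ge\frac1{16}\min\{\mu C,\sqrt{CT}\}.\qquad∎$$

### A.2 The Dependence on the Number of Benchmarks

The arms are *answers* $j\in\mathbb Z_{4T}$ and *probes* $(i,b)$, with $1\le i\le200T$ and $b\in\{0,1\}$. A benchmark is a vector $u=(j,x_1,\dots,x_{200T})$ over $\mathbb Z_{4T}$, with $a_u=j$. Thus $\log N=O(T\log T)$.

In every model of $\mathcal M_u$, answer $j$ has loss 0 and all other arms have loss 1. Probe $(i,b)$ also displays $x_i+bj$, unless $i$ belongs to a set of at most $T$ *silent* indices specified by the model. Every change of signal costs 1, and $C=0$.

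Against a template, the player picks $i$ uniformly, plays both of its probes, and subtracts the two displays to learn $j$. It meets a silent index with probability at most $0.01$. So $R^{\rm tem}(T,0)\le2$.

An adaptive environment draws $u$ uniformly and silences every index that has already been probed. The displays are then independent of $j$, so the player ever pulls $j$ with probability at most $1/4$. Hence $R^{\rm ada}_\delta(T,0)=T$.
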